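\documentclass[oneside]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SN}{\mathbb{S}^{N-1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\Es}{E_{\star}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Exponentially many phase transitions]{Spherical mixed $p$-spin models can have exponentially many phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free energy of a spherical pure $p$-spin model, which Subag computed from the TAP representation, has a single phase transition. For every $k$ we construct a mixed model of degree $2k+1$ with at least $2^k-1$ phase transitions in temperature. For $k\geq2$ its Parisi measure is not stochastically monotone in the temperature. We also prove two results for all spherical mixed models without external field. The Parisi measure grows with the inverse-temperature in the increasing convex order. And Subag's formulas, evaluated at the critical temperature and critical overlap of the model, are lower bounds which are attained only by the pure models.
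\end{abstract}

\maketitle

\section{Introduction}

A \emph{mixture} is a non-zero power series $\nu(t)=\sum_{p\geq2}\gamma_p^2t^p$ whose radius of convergence exceeds $1$. It is \emph{pure} if it has only one term. The associated spherical model is the centered Gaussian field $H_N$ on $\SN=\{\bs\in\R^N:\|\bs\|^2=N\}$ with covariance
\[
\E H_N(\bs)H_N(\bs')=N\nu(\bs\cdot\bs'/N).
\]
Throughout the paper there is no external field. With $d\bs$ denoting the uniform probability measure, the free energy and the ground state energy are
\[
F(\beta)=\lim_{N\to\infty}\frac1N\E\log\int_{\SN}e^{\beta H_N(\bs)}d\bs,\qquad
\Es=\lim_{N\to\infty}\frac1N\E\max_{\SN}H_N=\lim_{\beta\to\infty}\frac{F(\beta)}{\beta}.
\]
By a \emph{phase transition} we mean a point $\beta>0$ at which $F$ is not real analytic.

For a probability measure $\mu$ with compact support in $[0,1)$, set
\begin{equation}\label{eq:phi}
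\phi_\mu(s)=\int_s^1\mu([0,t])\,dt=1-s-\int(q-s)_+\,d\mu(q)
\end{equation}
and
\begin{equation}\label{eq:CS}
\cP_{\beta,\nu}(\mu)=\frac{\beta^2}{2}\int\big(\nu(1)-\nu(q)\big)d\mu(q)+\frac12\int_0^1\Big(\frac1{\phi_\mu(s)}-\frac1{1-s}\Big)ds.
\end{equation}
The Parisi formula, in the form of Crisanti and Sommers \cite{CS}, states that $F(\beta)=\min_\mu\cP_{\beta,\nu}(\mu)$. It was proved by Talagrand \cite{Tal} and Chen \cite{Chen}. The unique minimizer $\mu_\beta$ is the Parisi measure. If it is supported on exactly $r+1$ points, the model has $r$ steps of replica symmetry breaking ($r$-RSB).

Let $\beta_c$ be the largest $\beta$ with $F(\beta)=\frac12\beta^2\nu(1)$. Following \cite{SubLand}, call $q\in[0,1)$ \emph{multi-samplable} at $\beta$ if, for every $n$ and $\epsilon>0$, the expected Gibbs probability that $n$ independent samples have all their overlaps within $\epsilon$ of $q$ is $e^{-o(N)}$. Write $q_\beta$ for the largest such $q$, and $q_c=q_{\beta_c}$. An analytic description of these overlaps is given in Lemma \ref{lem:multi} below.

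In \cite{Sub}, Subag solved the pure models $\nu(t)=\gamma^2t^p$ at all temperatures using the generalized TAP representation. His results can be written as follows. The critical parameters satisfy
\begin{equation}\label{eq:crit}
p(1-q_c)\log(1-q_c)+pq_c-(p-1)q_c^2=0,\qquad \gamma^2\beta_c^2=\frac{q_c^{2-p}}{p(1-q_c)},
\end{equation}
where $q_c>0$ for $p\geq3$, while for $p=2$ we have $q_c=0$ and use the convention $0^0=1$. The ground state energy equals
\begin{equation}\label{eq:Ebar}
\bar E:=\frac{p-(p-1)q_c}{p\,\beta_c\,q_c^{p/2-1}(1-q_c)}.
\end{equation}
For $\beta>\beta_c$, the overlap $q_\beta$ is the unique solution $\bar q=\bar q_\beta\in(q_c,1)$ of
\begin{equation}\label{eq:qbar}
\beta\,\bar q^{\,p/2-1}(1-\bar q)=\beta_c\,q_c^{p/2-1}(1-q_c),
\end{equation}
and the free energy equals
\begin{equation}\label{eq:Fbar}
\bar F(\beta):=\beta\bar E\bar q^{\,p/2}+\frac12\log(1-\bar q)+\frac{\beta^2\gamma^2}{2}\Big(1-\bar q^{\,p}-p\,\bar q^{\,p-1}(1-\bar q)\Big).
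\end{equation}
Thus, for any degree $p$, one analytic expression covers all $\beta>\beta_c$, the overlap $q_\beta$ increases with $\beta$, and everything is determined by the pair $(\beta_c,q_c)$. In this paper we ask how much of each of these three properties extends to mixed models.

The first property fails on an exponential scale. To state the result, recall the \emph{reflected Gray code} $A_0,\ldots,A_{2^k-1}$, an ordering of the subsets of $\{1,\ldots,k\}$. For $k=0$ it consists of the empty set. The list for $k$ is the list for $k-1$, followed by the same list in reverse order with $k$ added to each set. It begins
\[
\emptyset,\ \{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{1,2,3\},\ \{1,3\},\ \{3\},\ \ldots
\]

\begin{thm}[Exponentially many transitions]\label{thm:many}
For every $k\geq1$ there is a non-empty open set of vectors $(\gamma_2,\ldots,\gamma_{2k+1})\in(0,\infty)^{2k}$ for which the mixture $\nu(t)=\sum_{p=2}^{2k+1}\gamma_p^2t^p$ has the following properties. There are numbers $0=b_0<b_1<\cdots<b_{2^k}$ and disjoint closed intervals $I_1<\cdots<I_k$ in $(0,1)$ such that:
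\begin{enumerate}
\item $F$ is analytic on each $(b_n,b_{n+1})$, and $F''$ has a jump at each of $b_1,\ldots,b_{2^k-1}$.
\item For $\beta\in(b_n,b_{n+1})$, the measure $\mu_\beta$ consists of an atom at $0$ and one atom in $I_j$ for each $j\in A_n$. In particular, the model is $|A_n|$-RSB.
\item Along some increasing sequence of $2^{k-1}+1$ values of $\beta$, the mass $\mu_\beta(\{0\})$ alternately decreases and increases, strictly.
\end{enumerate}
\end{thm}

So a piecewise analytic formula for the free energy in degree $2k+1$ may need $2^k$ pieces, where two suffice for a pure model.

The number of RSB steps can also go down and up in any prescribed pattern. Indeed, $|A_n|$ changes by one at each step, and the range $2^{j-1}\leq n<2^j$ contains both $\{1,\ldots,j\}$ and $\{j\}$, so on this range $|A_n|$ takes all the values $1,\ldots,j$. Hence, given any positive integers $r_1,\ldots,r_m$, some polynomial mixture is $r_i$-RSB at $\beta_i$ for suitable $\beta_1<\cdots<\beta_m$.

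It is natural to expect that cooling makes the overlap stochastically larger, that is, that $\mu_\beta([0,t])$ is non-increasing in $\beta$ for each $t$. Part (3) shows that this is false, already in degree $5$. A weaker form of monotonicity, however, always holds.

\begin{thm}[Monotonicity in temperature]\label{thm:mono}
For every mixture $\nu$ and every convex non-decreasing function $g:[0,1]\to\R$, the map $\beta\mapsto\int g\,d\mu_\beta$ is non-decreasing. Moreover, $q_\beta$ is strictly increasing on $[\beta_c,\infty)$.
\end{thm}

In particular, every moment of the Parisi measure is non-decreasing in $\beta$.

Finally, the formulas \eqref{eq:Ebar}--\eqref{eq:Fbar} make sense for any mixture. Given its critical parameters $(\beta_c,q_c)$, we \emph{define} a real number $p\geq2$ and $\gamma>0$ by \eqref{eq:crit}, taking $p=2$ if $q_c=0$. We then define $\bar E$, $\bar q_\beta$ and $\bar F(\beta)$ as above.

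\begin{thm}[The pure formulas are lower bounds]\label{thm:lower}
For every mixture $\nu$ and every $\beta>\beta_c$,
\[
F(\beta)\geq\bar F(\beta),\qquad q_\beta\geq\bar q_\beta,\qquad \Es\geq\bar E.
\]
All three are equalities if $\nu$ is pure, and all three are strict otherwise.
\end{thm}

The transitions of Theorem \ref{thm:many} lie in a short interval of temperatures, and the atoms which appear and disappear have small mass. We do not claim that $2^k-1$ is the largest possible number of transitions in degree $2k+1$. Unlike \cite{Sub}, our proofs rely on the Parisi formula.

\subsection{The mechanism}

A model is replica symmetric with $\mu_\beta=\delta_0$ as long as $\beta^2\nu$ lies below
\begin{equation}\label{eq:Lambda}
\Lambda(q):=-q-\log(1-q)=\sum_{n\geq2}\frac{q^n}{n}.
\end{equation}
The equations \eqref{eq:crit} say that $\beta_c^2\nu$ is tangent to $\Lambda$ at $q_c$. Since the Taylor coefficients in \eqref{eq:Lambda} are positive, Hermite interpolation produces a mixture of degree $2k+1$ which is tangent to $\Lambda$ at $k$ prescribed small points $z_1\ll\cdots\ll z_k$. Near this mixture, the Parisi measure is determined by $k$ masses, one near each $z_j$.

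These masses interact in a simple way. While there is no atom near $z_j$, the levels below $j$ are cooled at the same rate as level $j$. Once such an atom is present, they are \emph{heated}, at half that rate. The effective inverse-temperature of each level is therefore obtained from that of the level above by a tent map. The $k$-th iterate of a tent map has $2^k$ monotone branches, and these are the phases of Theorem \ref{thm:many}.

The factor one half suggests that the effect of a change in temperature weakens as one moves to smaller overlaps. Theorem \ref{thm:mono} follows from a global version of this, a maximum principle for the ratio of the functions $\beta\phi_{\mu_\beta}$ at two temperatures. Theorem \ref{thm:lower} rests on the fact that the overlap gap $(0,q_c)$ persists for all $\beta>\beta_c$.

\subsection{Related earlier works}

Talagrand \cite{Tal} showed that the Parisi measure is supported on at most two points when $(\nu'')^{-1/2}$ is convex, which includes the pure models. Jagannath and Tobasco \cite{JT} bounded the complexity of its support, at a fixed temperature, in terms of the changes of convexity of this function. Our comparisons of sign changes are in the spirit of these two papers. Huang and Sellke \cite{HS} extended the program of \cite{SubLand,Sub} by proving the lower bound in the Parisi formula for all spherical mixtures through the TAP approach. Their result does not describe how the minimizer varies with $\beta$.

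In physics, Crisanti and Leuzzi \cite{CL04,CL07} computed the phase diagrams of mixtures with two terms, and found transitions between different glassy phases, including a $2$-RSB phase. At zero temperature, Auffinger and Zeng \cite{AZeng} proved that $2$-RSB occurs, and the possible structures were studied further by Auffinger and Zhou \cite{AZhou} and by Zhou \cite{Zhou}. The classical example with many transitions is Derrida's generalized random energy model \cite{Der}. There each level freezes once, so $k$ levels give at most $k$ transitions. We know of no earlier example of a mixed $p$-spin model in which the number of transitions is exponential in the degree or in the number of terms.

For Ising spins, Auffinger and Chen \cite{AC} used the concavity of the free energy in $\beta^2$ to obtain the monotonicity of $\int\nu\,d\mu_\beta$, and remarked that some form of stochastic monotonicity of $\mu_\beta$ is to be expected. Their argument applies to spherical models and gives the case $g=\nu$ of Theorem \ref{thm:mono}. Our results make no claim about Ising spins.

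The exponential behavior of triangular systems like the one in Section \ref{subsec:tent} is well known in optimization. It goes back to Klee and Minty \cite{KM}, and appears in the work of Murty \cite{Murty} on linear complementarity and of Mairal and Yu \cite{MY} on the Lasso path. What is new here is that such a system arises from the Parisi formula with the temperature as its parameter.

\section{The basic relations for the Parisi measure}

For $\mu$ as in \eqref{eq:phi}, define on $[0,1)$ the $C^2$ function
\begin{equation}\label{eq:f}
f(q)=\int_0^q\frac{q-s}{\phi_\mu(s)^2}\,ds-\beta^2\nu(q).
\end{equation}
We write $f_\beta$ for this function when $\mu=\mu_\beta$. Note that $f(0)=f'(0)=0$. The function $\phi_\mu$ is concave, non-increasing and positive on $[0,1)$, and it is affine on every open interval disjoint from $\supp\mu$. It satisfies $\phi_\mu(s)\leq1-s$, with equality if and only if $s\geq\max\supp\mu$. In particular $f\geq\Lambda-\beta^2\nu$, and $f(q)\to\infty$ as $q\to1$. Integration by parts turns \eqref{eq:CS} into
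\begin{equation}\label{eq:CS2}
\cP_{\beta,\nu}(\mu)=\frac12\int_0^1\Big(\beta^2\nu''(s)\phi_\mu(s)+\frac1{\phi_\mu(s)}-\frac1{1-s}\Big)ds.
\end{equation}

\begin{prop}\label{prop:crit}
A measure $\mu$ minimizes $\cP_{\beta,\nu}$ if and only if $f\geq0$ on $[0,1)$ and $f=0$ on $\supp\mu$. The condition is also sufficient when $\nu(t)=\gamma^2t^p$ with real $p\geq2$.
\end{prop}

\begin{proof}
The functional is convex in $\mu$, and its derivative in the direction $\mu'-\mu$ is $\frac12\int f\,d(\mu'-\mu)$. This gives sufficiency.

By \cite[Proposition 2.1]{Tal} (see also \cite[Lemma 1.2]{HS}), the minimizer is supported on the set where $f$ attains its minimum. It remains to see that this minimum is $0$. Let $q_0=\min\supp\mu$. If $q_0=0$ we are done. Otherwise $\phi_\mu$ is constant on $[0,q_0]$, so $f'$ is concave there and vanishes at both endpoints. Hence $f'\geq0$ on $[0,q_0]$ and $\min f=f(q_0)\geq f(0)=0$.
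\end{proof}

Taking $\mu=\delta_0$, we obtain
\begin{equation}\label{eq:bc}
\beta_c^2=\inf_{0<q<1}\frac{\Lambda(q)}{\nu(q)},\qquad f_{\beta_c}=\Lambda-\beta_c^2\nu.
\end{equation}

The next lemma is a routine consequence of the TAP representation; compare \cite[Remark 1.4]{HS}. We prove it in the Appendix.

\begin{lem}\label{lem:multi}
An overlap $q\in[0,1)$ is multi-samplable at $\beta>0$ if and only if $f_\beta(q)=0$. Thus $q_\beta$ is the largest zero of $f_\beta$.
\end{lem}

To compare two inverse-temperatures $\beta_1,\beta_2>0$, we write
\begin{equation}\label{eq:two}
\mu_i=\mu_{\beta_i},\qquad\psi_i=\beta_i\phi_{\mu_i},\qquad D=\psi_2-\psi_1,\qquad h=\beta_1^{-2}f_{\beta_1}-\beta_2^{-2}f_{\beta_2}.
\end{equation}
The mixture cancels from $h$, and
\begin{equation}\label{eq:h}
h(0)=h'(0)=0,\qquad h''=\psi_1^{-2}-\psi_2^{-2}.
\end{equation}
So $h''$ has the sign of $D$. By Proposition \ref{prop:crit},
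\begin{equation}\label{eq:signs}
h\leq0\ \text{ on }\{f_{\beta_1}=0\}\supset\supp\mu_1,\qquad h\geq0\ \text{ on }\{f_{\beta_2}=0\}\supset\supp\mu_2,
\end{equation}
and $h=h'=0$ at any common zero of $f_{\beta_1}$ and $f_{\beta_2}$. The following two lemmas will be used in Sections \ref{sec:mono} and \ref{sec:lower}.

\begin{lem}\label{lem:W}
For $u\in(0,1)$, and with either one-sided derivative of $D$,
\[
h'(u)D(u)-h(u)D'(u\pm)\geq0.
\]
The inequality is strict if $D(u)\neq0$.
\end{lem}

\begin{proof}
On $(0,1)$ we have $D''=\beta_1\mu_1-\beta_2\mu_2$ as measures. Integration by parts gives
\[
h'(u)D(u)-h(u)D'(u+)=\int_0^uh''D\,ds+\beta_2\int_{(0,u]}h\,d\mu_2-\beta_1\int_{(0,u]}h\,d\mu_1,
\]
and the same holds for $D'(u-)$ with $(0,u)$ in place of $(0,u]$. By \eqref{eq:h} and \eqref{eq:signs}, each of the three terms contributes a non-negative amount. The first is positive if $D(u)\ne0$.
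\end{proof}

\begin{lem}\label{lem:gap}
If $\beta>\beta_c$, then $f_\beta$ has no zero in $(0,q_c]$.
\end{lem}

\begin{proof}
Take $\beta_1=\beta_c$ and $\beta_2=\beta$. Then $\psi_1(s)=\beta_c(1-s)$, so $D$ is concave, and it is positive near $1$. Hence for some $s_0\in[0,1)$ we have $D<0$ on $[0,s_0)$ and $D>0$ on $(s_0,1)$. By \eqref{eq:h}, $h<0$ on $(0,s_0]$, and $h$ is strictly convex on $[s_0,1)$ with $h(s_0)\leq0$.

Suppose that $f_\beta(r)=0$ for some $r\in(0,q_c]$. Then $h(r)\geq0$. It follows that $r>s_0$, that $h'(r)>0$, and that $h>0$ on $(r,1)$. Since $h(q_c)\leq0$, we must have $r=q_c$. But then $r$ is a common zero of $f_{\beta_c}$ and $f_\beta$, so $h'(r)=0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:many}}

Fix $k\geq1$ and let $V$ be the linear span of $q^2,\ldots,q^{2k+1}$. The construction has two small parameters. We first choose $\epsilon$, and then $\delta$ depending on $\epsilon$.

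\subsection{A mixture with $k$ critical overlaps}

Set $z_j=\epsilon^{k+1-j}$ for $1\leq j\leq k$. Let $Q\in V$ be the polynomial of degree at most $2k+1$ which agrees with $\Lambda$, together with its first derivative, at $0,z_1,\ldots,z_k$. Divided differences depend continuously on the nodes, so as $\epsilon\to0$ the polynomial $Q$ tends to $\sum_{n=2}^{2k+1}q^n/n$. We take $\epsilon$ small enough that the coefficients of $q^2,\ldots,q^{2k+1}$ in $Q$ are positive.

Since $\Lambda^{(2k+2)}\geq(2k+1)!$ on $[0,1)$, the remainder formula for Hermite interpolation gives
\begin{equation}\label{eq:herm}
\Lambda(q)-Q(q)\geq\frac{q^2}{2k+2}\prod_{j=1}^k(q-z_j)^2,\qquad q\in[0,1).
\end{equation}
Thus $\Lambda-Q$ vanishes only at the nodes, and its second derivative is positive there. Fix disjoint closed intervals $I_0<I_1<\cdots<I_k$ on which $(\Lambda-Q)''>0$, and which are neighborhoods in $[0,1)$ of $0,z_1,\ldots,z_k$. Define
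\begin{equation}\label{eq:G}
G_{ij}=\int_0^1\frac{(z_i-s)_+(z_j-s)_+}{(1-s)^3}\,ds,\qquad r_i=Q(z_i)=\Lambda(z_i).
\end{equation}
The matrix $G$ is positive definite, being the Gram matrix of linearly independent functions.

\begin{lem}\label{lem:reduce}
On a neighborhood of $(0,Q)$ in $\R^k\times V$ there are analytic functions $q_j(a,\xi)\in I_j$ and $S_j(a,\xi)$, $1\leq j\leq k$, such that $q_j(0,Q)=z_j$,
\begin{equation}\label{eq:S}
S_i(a,\xi)=2\sum_jG_{ij}a_j-(\xi-Q)(z_i)+O\big(|a|^2+\|\xi-Q\|^2\big),
\end{equation}
and the following holds. If $\xi=\beta^2\nu$ and
\begin{equation}\label{eq:compl}
a_j\geq0,\qquad S_j(a,\xi)\geq0,\qquad a_jS_j(a,\xi)=0\qquad\text{for all }j,
\end{equation}
then $\mu_\beta=(1-\sum_ja_j)\delta_0+\sum_ja_j\delta_{q_j(a,\xi)}$.
\end{lem}

\begin{proof}
For $(a,q_1,\ldots,q_k,\xi)$ near $(0,z_1,\ldots,z_k,Q)$, with no sign condition on $a$, put
\[
\phi(s)=1-s-\sum_ja_j(q_j-s)_+,\qquad f(q)=\int_0^q\frac{q-s}{\phi(s)^2}\,ds-\xi(q).
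\]
Between consecutive points of $0,q_1,\ldots,q_k$, the function $\phi$ is affine with coefficients that are polynomial in the parameters. Splitting the integrals at these points shows that $f(q_i)$ and $f'(q_i)$ are analytic in all the parameters.

When $a=0$ we have $f=\Lambda-\xi$. So at the base point, the Jacobian of $(f'(q_i))_i$ with respect to $(q_j)_j$ is diagonal with entries $(\Lambda-Q)''(z_i)>0$. By the implicit function theorem, the equations $f'(q_i)=0$ define analytic functions $q_j(a,\xi)$. Let $S_i(a,\xi)$ be the resulting value of $f(q_i)$. At the base point, $f(q_i)$ and its derivatives in $q_1,\ldots,q_k$ vanish, and its derivative in $a_j$ is $2G_{ij}$. This proves \eqref{eq:S}.

Shrink the neighborhood so that $\sum_j|a_j|<1$, $f''>0$ on $I_0\cup\cdots\cup I_k$, and $\Lambda-\xi>0$ on the rest of $[0,1)$. Assume \eqref{eq:compl}. Then $\phi=\phi_\mu$ for the probability measure $\mu$ in the statement. The minimum of $f$ on $I_0$ is $f(0)=0$, and its minimum on $I_j$ is $f(q_j)=S_j\geq0$. Elsewhere $f\geq\Lambda-\xi>0$. Finally, $f(q_j)=0$ whenever $a_j>0$. By Proposition \ref{prop:crit}, $\mu=\mu_\beta$.
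\end{proof}

We now perturb $Q$. Let $W\subset V$ be a non-empty bounded open set such that for all $w\in W$ the numbers $\theta_i:=w(z_i)/r_i$ satisfy $|\theta_i-3^{i-1}|<\epsilon$. Such a set exists because the values of $w\in V$ at $z_1,\ldots,z_k$ can be prescribed freely. For $w\in W$, set
\begin{equation}\label{eq:scale}
\nu=Q-\delta w,\qquad\beta^2=1+\delta\tau,\qquad a_j=\frac{\delta x_j}{2z_j},\qquad Y_i^{\epsilon,\delta}(x,\tau)=\frac{S_i(a,\beta^2\nu)}{\delta r_i}.
\end{equation}
For small fixed $\delta>0$, these $\nu$ have positive coefficients and form an open subset of $V$. They are the mixtures of the theorem. All limits below are uniform in $w\in W$.

The numerator of $Y_i^{\epsilon,\delta}$ is analytic in $(x,\tau,w,\delta)$ and vanishes at $\delta=0$. Hence, by \eqref{eq:S}, as $\delta\to0$ the map $Y^{\epsilon,\delta}$ converges in $C^1$ on compact sets to
\begin{equation}\label{eq:Yeps}
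Y_i^{\epsilon}(x,\tau)=\sum_j\frac{G_{ij}}{r_iz_j}x_j+\theta_i-\tau.
\end{equation}
For $i\leq j$, \eqref{eq:G} gives
\[
G_{ij}=G_{ji}=(1+O(\epsilon))\,z_i^2\Big(\frac{z_j}2-\frac{z_i}6\Big),\qquad r_i=(1+O(\epsilon))\frac{z_i^2}2.
\]
So as $\epsilon\to0$, the coefficient $G_{ij}/(r_iz_j)$ tends to $1$ if $j>i$, to $\frac23$ if $j=i$, and to $0$ if $j<i$. That is, the affine map $Y^\epsilon$ converges to
\begin{equation}\label{eq:Y0}
Y_i^0(x,\tau)=\frac23x_i+\sum_{j>i}x_j+3^{i-1}-\tau.
\end{equation}

\subsection{The limiting problem}\label{subsec:tent}

For a map $Y$, consider the problem
\begin{equation}\label{eq:LCP}
x_j\geq0,\qquad Y_j(x,\tau)\geq0,\qquad x_jY_j(x,\tau)=0,\qquad1\leq j\leq k.
\end{equation}
For $Y=Y^0$ it has a unique solution $x^0(\tau)$, found by descending from $j=k$. Namely, with $u_j=\tau-\sum_{i>j}x_i$,
\[
x_j=\tfrac32(u_j-3^{j-1})_+,\qquad Y_j^0=(3^{j-1}-u_j)_+,\qquad u_{j-1}=u_j-x_j.
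\]
Let $\tau\in[0,3^k]$ and $v_j=3^{-j}u_j$. The recursion becomes
\begin{equation}\label{eq:tent}
v_k=3^{-k}\tau,\qquad v_{j-1}=T(v_j),\qquad
T(v)=\begin{cases}3v,&0\leq v\leq\frac13,\\[2pt] \frac32(1-v),&\frac13\leq v\leq1.\end{cases}
\end{equation}
We have $x_j>0$ if and only if $v_j>\frac13$, and $Y^0_j>0$ if and only if $v_j<\frac13$.

As $v_k$ crosses $[0,\frac13]$, the variable $v_{k-1}$ runs through $[0,1]$ forwards. As $v_k$ crosses $[\frac13,1]$, it runs through $[0,1]$ backwards. By induction on $k$, there are points
\[
0=\tau_0^0<\tau_1^0<\cdots<\tau^0_{2^k}=3^k
\]
such that on $(\tau^0_n,\tau^0_{n+1})$ no $v_j$ equals $\frac13$ and $\{j:x^0_j>0\}=A_n$.

For $0<n<2^k$, let $j_n$ be the only element in which $A_{n-1}$ and $A_n$ differ. At $\tau_n^0$ we have $v_{j_n}=\frac13$. No other $v_j$ equals $\frac13$ there, because $T$ maps $\frac13\mapsto1\mapsto0\mapsto0$. At $\tau=0$ and $\tau=3^k$, no $v_j$ equals $\frac13$.

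This picture is stable under perturbation. For $A\subset\{1,\ldots,k\}$, consider the system
\begin{equation}\label{eq:branch}
Y_j(x,\tau)=0\quad(j\in A),\qquad x_j=0\quad(j\notin A).
\end{equation}
For $Y=Y^0$ it is triangular with non-zero diagonal, so it has a unique solution, which is affine in $\tau$. Fix $R$ such that all these solutions have norm less than $R-1$ for $\tau\in[0,3^k]$, and let $K=\{|x|\leq R\}\times[0,3^k]$.

\begin{lem}\label{lem:stable}
Let $Y$ be analytic near $K$ and sufficiently close to $Y^0$ in $C^1(K)$. Then \eqref{eq:branch} has a unique solution $x^A(\tau)$ with $|x|\le R$, analytic in $\tau\in[0,3^k]$. There are points $0=\tau_0<\cdots<\tau_{2^k}=3^k$ such that
\[
x(\tau):=x^{A_n}(\tau),\qquad\tau\in[\tau_n,\tau_{n+1}],
\]
is a well-defined continuous solution of \eqref{eq:LCP}, with $\{j:x_j(\tau)>0\}=A_n$ on $(\tau_n,\tau_{n+1})$. It converges uniformly to $x^0$ as $Y\to Y^0$. Moreover, if $A$ is the smaller of the sets $A_{n-1}$ and $A_n$, then
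\begin{equation}\label{eq:transv}
\frac{d}{d\tau}Y_{j_n}(x^A(\tau),\tau)\neq0.
\end{equation}
\end{lem}

\begin{proof}
The left-hand sides of \eqref{eq:branch} form a $C^1$-small perturbation of an invertible affine map of $x$. By the contraction principle and the implicit function theorem, $x^A$ exists, is unique and analytic, and as an element of $C^1([0,3^k])$ depends continuously on $Y\in C^1(K)$. Define
\[
m_j^A(\tau)=\begin{cases}x_j^A(\tau),&j\in A,\\ Y_j(x^A(\tau),\tau),&j\notin A.\end{cases}
\]
Then $x^A(\tau)$ solves \eqref{eq:LCP} if and only if $m_j^A(\tau)\geq0$ for all $j$.

For $Y=Y^0$, the functions $m_j^{A_n}$ are affine. By the discussion above they are positive on $[\tau_n^0,\tau_{n+1}^0]$, with the following exceptions: for $0<n<2^k$, both $m_{j_n}^{A_{n-1}}$ and $m_{j_n}^{A_n}$ vanish at $\tau_n^0$. The first of these therefore has negative slope and the second has positive slope.

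For $Y$ close to $Y^0$, the derivatives of these two functions keep their signs, which gives \eqref{eq:transv}. Let $\tau_n$ be the unique zero of $m_{j_n}^{A_{n-1}}$, which is close to $\tau_n^0$. At $x^{A_{n-1}}(\tau_n)$ both $x_{j_n}$ and $Y_{j_n}$ vanish, so this point also solves \eqref{eq:branch} for $A_n$. By uniqueness it equals $x^{A_n}(\tau_n)$. Hence $x(\tau)$ is continuous, and $m_{j_n}^{A_n}$ vanishes at $\tau_n$ and is positive to its right. All the remaining inequalities are strict on closed intervals for $Y^0$, so they persist. The uniform convergence follows from that of $x^{A_n}$ and $\tau_n$.
\end{proof}

\subsection{Conclusion of the proof}

Choose $\epsilon$ small, and then $\delta$ small, so that Lemma \ref{lem:stable} applies to both $Y^\epsilon$ and $Y^{\epsilon,\delta}$, and so that $(a,\beta^2\nu)$ lies in the neighborhood of Lemma \ref{lem:reduce} for all $(x,\tau)\in K$. Let $x(\tau)$ and $\tau_n$ correspond to $Y^{\epsilon,\delta}$, and put $b_n=\sqrt{1+\delta\tau_n}$ for $n\geq1$.

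Under \eqref{eq:scale}, the problem \eqref{eq:LCP} is the same as \eqref{eq:compl}. So Lemma \ref{lem:reduce} identifies $\mu_\beta$ for $\beta\in[1,b_{2^k}]$. In particular $\mu_\beta=\delta_0$ for $\beta\in[1,b_1]$, and by \eqref{eq:bc} also for $\beta<1$. This proves Part (2).

As a function of $\beta^2$, the free energy is a minimum of affine functions. It is therefore concave, and $\frac12(\nu(1)-\int\nu\,d\mu_\beta)$ is a supergradient. This supergradient is continuous on $(0,b_{2^k})$, so on this interval
\begin{equation}\label{eq:dF}
\frac{dF}{d(\beta^2)}=\frac12\Big(\nu(1)-\int\nu\,d\mu_\beta\Big).
\end{equation}
For $\tau\in[\tau_n,\tau_{n+1}]$ we have $\int\nu\,d\mu_\beta=\frac\delta2U_{A_n}(\tau)$, where
\[
U_A(\tau)=\sum_{j\in A}\frac{x_j^A(\tau)}{z_j}\,\nu(q_j)
\]
and $q_j=q_j(a,\beta^2\nu)$ is evaluated along $x^A$. Each $U_A$ is analytic on $[0,3^k]$, so $F$ is analytic on each $(b_n,b_{n+1})$. To finish Part (1), we must show that $U'_{A_{n-1}}(\tau_n)\neq U'_{A_n}(\tau_n)$.

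As $\delta\to0$, $x^A$ converges in $C^1$ to the solution of \eqref{eq:branch} for $Y^\epsilon$, that is, of
\[
\sum_{j\in A}G_{ij}\frac{x_j}{z_j}=(\tau-\theta_i)r_i,\qquad i\in A.
\]
Also $\nu(q_j)\to r_j$ in $C^1$. Hence $U_A'$ converges uniformly to the constant $c_A=r_A^{\top}G_{AA}^{-1}r_A$, where $c_\emptyset=0$. Let $A$ be the smaller of $A_{n-1}$ and $A_n$, and let $j=j_n$. By the Schur complement formula,
\[
c_{A\cup\{j\}}-c_A=\frac{\big(G_{jA}G_{AA}^{-1}r_A-r_j\big)^2}{G_{jj}-G_{jA}G_{AA}^{-1}G_{Aj}}.
\]
The denominator is positive. By \eqref{eq:Yeps}, the expression squared in the numerator is $r_j$ times the derivative in \eqref{eq:transv} for $Y=Y^\epsilon$, so it is not zero. Thus $F''$ jumps at $b_n$ when $\delta$ is small enough.

Lastly, by \eqref{eq:scale},
\[
1-\mu_\beta(\{0\})=\frac{\delta}{2z_1}\sum_{j=1}^k\epsilon^{j-1}x_j(\tau).
\]
If $\epsilon$ and then $\delta$ are small enough, the sum differs by less than $1$ from $x_1^0(\tau)=\frac32(3v_1-1)_+$, uniformly in $\tau$. Now $v_1=T^{k-1}(3^{-k}\tau)$ takes the values $0$ and $1$ alternately at $2^{k-1}+1$ points, starting from $\tau=0$. At these points $x_1^0$ is alternately $0$ and $3$. This proves Part (3).\qed

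\begin{rem}
The proof works equally well if $w$ is a power series which starts at order $2$, converges beyond the unit disc, has the same values at $z_1,\ldots,z_k$, and has negative coefficients in all degrees above $2k+1$. One only has to replace $V$ by its span with $w$. Then all the $\gamma_p$ are positive. For such generic mixtures, $\mu_\beta$ is the limiting law of the overlap of two Gibbs samples (see \cite[Remark 1.3]{HS}). So the conclusions also hold for the actual overlap distribution of some models.
\end{rem}

\section{Proof of Theorem \ref{thm:mono}}\label{sec:mono}

We use the notation \eqref{eq:two}. Near $1$, the ratio $\psi_2/\psi_1$ is equal to $\beta_2/\beta_1$. The main step is to show that this is where it is farthest from $1$.

\begin{lem}\label{lem:max}
For any $\beta_1,\beta_2>0$ and $s\in[0,1)$,
\[
\Big|\log\frac{\psi_2(s)}{\psi_1(s)}\Big|\leq\Big|\log\frac{\beta_2}{\beta_1}\Big|.
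\]
\end{lem}

\begin{proof}
Let $\lambda$ be the maximum over $[0,1)$ of $\max(\psi_2/\psi_1,\psi_1/\psi_2)$. Assume for a contradiction that $\lambda>\max(\beta_2/\beta_1,\beta_1/\beta_2)$. After exchanging the indices if needed, $\psi_2/\psi_1$ takes the value $\lambda$. Let $s<1$ be the largest point where it does.

We first claim that
\begin{equation}\label{eq:claim}
h(s)\geq0,\qquad h'(s)\psi_1(s)\geq h(s)\psi_1'(s+).
\end{equation}
This is clear if $s=0$, so let $s>0$. If $s\notin\supp\mu_2$, then near $s$ the function $\lambda\psi_1-\psi_2$ is concave and non-negative, and it vanishes at $s$. It then vanishes on a neighborhood of $s$, contrary to the choice of $s$. So $s\in\supp\mu_2$ and $h(s)\geq0$.

If $h(s)=0$, then Lemma \ref{lem:W} gives $h'(s)\geq0$, since $D(s)>0$. If $h(s)>0$, then $\psi_1$ is affine near $s$ by \eqref{eq:signs}. Since $\lambda\psi_1-\psi_2$ is minimal at $s$, we have $D'(s-)\geq(\lambda-1)\psi_1'(s)$. Lemma \ref{lem:W} then gives
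\[
(\lambda-1)h'(s)\psi_1(s)=h'(s)D(s)\geq h(s)D'(s-)\geq(\lambda-1)h(s)\psi_1'(s).
\]
This proves \eqref{eq:claim}.

By \eqref{eq:claim} and since $h''(s)>0$, the function $h$ is positive immediately to the right of $s$. Let $(s,t)$ be the maximal such interval. By \eqref{eq:signs}, $\psi_1$ is affine on $[s,t]$. If $t=1$, then $\psi_1(s)=\beta_1(1-s)$ while $\psi_2(s)\leq\beta_2(1-s)$, contradicting $\lambda>\beta_2/\beta_1$. So $t<1$ and $h(t)=0$. By \eqref{eq:claim},
\[
h(s)+h'(s)(t-s)\geq h(s)\frac{\psi_1(t)}{\psi_1(s)}\geq0,
\]
and Taylor's formula yields
\begin{equation}\label{eq:taylor}
\int_s^t(t-u)h''(u)\,du\leq0.
\end{equation}

Let $\ell$ be the affine function with $\ell(s)=\lambda\psi_1(s)$ and $\ell(t)=\psi_1(t)/\lambda$. By the definition of $\lambda$ and the concavity of $\psi_2$, we have $\psi_2\geq\ell$ on $[s,t]$. Hence $h''\geq e:=\psi_1^{-2}-\ell^{-2}$ there. Any positive affine function $L$ satisfies
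\[
\int_s^t\frac{du}{L(u)^2}=\frac{t-s}{L(s)L(t)},
\]
and therefore $\int_s^te\,du=0$. Moreover, $e$ changes sign exactly once, from positive to negative, at some $u_0\in(s,t)$. Thus
\[
\int_s^t(t-u)h''(u)\,du\geq\int_s^t(t-u)e(u)\,du=\int_s^t(u_0-u)e(u)\,du>0,
\]
which contradicts \eqref{eq:taylor}.
\end{proof}

Now let $\beta_1<\beta_2$. The lemma gives $\phi_{\mu_2}\leq\phi_{\mu_1}$. By \eqref{eq:phi}, this means that
\[
\int(q-s)_+\,d\mu_1(q)\leq\int(q-s)_+\,d\mu_2(q),\qquad s\in[0,1).
\]
On $[0,1)$, a convex non-decreasing function is a constant plus an integral of the functions $(q-s)_+$ against a non-negative measure in $s$. The first statement of the theorem follows.

For the second, let $\beta_c\leq\beta_1<\beta_2$ and $r=q_{\beta_2}$. Since $\mu_2\neq\delta_0$, we have $r>0$. For $u\in[r,1)$,
\[
1-u=\phi_{\mu_2}(u)\leq\phi_{\mu_1}(u)\leq1-u,
\]
so $D(u)=(\beta_2-\beta_1)(1-u)$. By Lemma \ref{lem:W}, $(1-u)h'(u)+h(u)>0$ on $[r,1)$. In other words, $h(u)/(1-u)$ has a positive derivative there. Since $h(r)\geq0$, we get $h>0$ on $(r,1)$, so $f_{\beta_1}$ has no zero in $(r,1)$. Nor does it vanish at $r$, since otherwise $h(r)=h'(r)=0$. Hence $q_{\beta_1}<r$.\qed

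\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $p$ and $\gamma$ be defined by \eqref{eq:crit}, and put $\xi(t)=\gamma^2t^p$ and $\Delta=\nu-\xi$. We first compare $\nu$ with $\xi$, and then solve the variational problem for $\xi$.

\begin{lem}\label{lem:Delta}
We have $p\geq2$ and $\Delta(0)=\Delta(q_c)=\Delta'(q_c)=0$, and $\Delta\geq0$ on $[0,1]$. If $\nu$ is pure, then $\Delta=0$. Otherwise, $\Delta''>0$ on $(q_c,1]$.
\end{lem}

\begin{proof}
If $q_c=0$, the infimum in \eqref{eq:bc} is not attained in $(0,1)$, so it is the limit at $0$. Thus $\gamma_2^2=1/(2\beta_c^2)=\gamma^2$ and $\Delta(t)=\sum_{n\geq3}\gamma_n^2t^n$, which gives the claims.

If $q_c>0$, the equations \eqref{eq:crit} are equivalent to $\beta_c^2\xi(q_c)=\Lambda(q_c)$ and $\beta_c^2\xi'(q_c)=\Lambda'(q_c)$. The mixture $\nu$ satisfies the same two equations, because $q_c$ is an interior zero of $f_{\beta_c}\geq0$. So $\Delta(q_c)=\Delta'(q_c)=0$, and the probability weights $\pi_n=\gamma_n^2q_c^n/\nu(q_c)$ have mean $p$. In particular $p\geq 2$. With $y=t/q_c$,
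\[
\Delta(t)=\nu(q_c)\Big(\sum_n\pi_ny^n-y^p\Big),\qquad
t^2\Delta''(t)=\nu(q_c)\Big(\sum_n\pi_nn(n-1)y^n-p(p-1)y^p\Big).
\]
On $[2,\infty)$, the function $n\mapsto y^n$ is convex, and for $y\geq1$ the function $n\mapsto n(n-1)y^n$ is strictly convex. Jensen's inequality completes the proof.
\end{proof}

By the lemma, $\Lambda-\beta_c^2\xi\geq f_{\beta_c}\geq0$, and this function vanishes together with its derivative at $q_c$. Its second derivative at $q_c$ is therefore non-negative, which reads
\begin{equation}\label{eq:plefka}
(p-1)(1-q_c)\leq1.
\end{equation}
In particular $q_c\geq(p-2)/p$, so $q^{p/2-1}(1-q)$ is strictly decreasing on $[q_c,1]$ and \eqref{eq:qbar} has a unique solution.

As in \cite{Sub}, homogeneity allows us to transport the critical solution to other radii. For $q\in(q_c,1)$ and $s,u\in[0,q]$, set
\[
\ell_q(s)=\beta_c\Big(\frac{q_c}q\Big)^{p/2-1}\Big(1-\frac{sq_c}q\Big),\qquad
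e_q(u)=\int_0^u\frac{u-s}{\ell_q(s)^2}\,ds-\xi(u).
\]
If $q_c=0$, then $e_q=0$. Otherwise, comparing second derivatives shows that
\[
e_q(u)=(q/q_c)^p\,\big(\beta_c^{-2}\Lambda-\xi\big)(uq_c/q).
\]
In both cases,
\begin{equation}\label{eq:eq}
e_q\geq0\ \text{ on }[0,q],\qquad e_q(0)=e_q'(0)=e_q(q)=e_q'(q)=0.
\end{equation}

\begin{lem}\label{lem:pure}
For $\beta>\beta_c$, we have $\min_\mu\cP_{\beta,\xi}(\mu)=\bar F(\beta)$.
\end{lem}

\begin{proof}
Write $q=\bar q_\beta$, and let
\[
\bar\mu=m\delta_0+(1-m)\delta_q,\qquad m=\frac{(1-q)q_c}{(1-q_c)q}\in[0,1).
\]
By \eqref{eq:qbar}, $\beta\phi_{\bar\mu}=\ell_q$ on $[0,q]$. Let $\bar f$ be the function \eqref{eq:f} for $\bar\mu$ and $\xi$. On $[0,q]$ it equals $\beta^2e_q$. For $s\in(q,1)$, by \eqref{eq:crit}, \eqref{eq:qbar} and \eqref{eq:plefka},
\[
\beta^2\xi''(s)(1-s)^2<\beta^2\xi''(q)(1-q)^2=(p-1)(1-q_c)\leq1,
\]
so $\bar f''(s)>0$. Together with \eqref{eq:eq}, this shows that $\bar f\geq0$, that $\bar f$ vanishes on $\supp\bar\mu$, and that $q$ is its largest zero. By Proposition \ref{prop:crit}, $\bar\mu$ is a minimizer.

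Since $\ell_q$ is affine, \eqref{eq:eq} gives $\int_0^qe_q''\ell_q\,ds=0$, that is, $\int_0^q\xi''\ell_q\,ds=\int_0^q\ell_q^{-1}ds$. Hence, by \eqref{eq:CS2},
\[
\cP_{\beta,\xi}(\bar\mu)=\beta\int_0^q\frac{ds}{\ell_q(s)}+\frac12\log(1-q)+\frac{\beta^2}2\int_q^1(1-s)\xi''(s)\,ds.
\]
By the first equation in \eqref{eq:crit}, $\int_0^1(1-yq_c)^{-1}dy=(p-(p-1)q_c)/p$. So the first term equals $\beta\bar Eq^{p/2}$, and the sum is \eqref{eq:Fbar}.
\end{proof}

If $\nu$ is pure, then $\nu=\xi$ and the three equalities in the theorem are the results of \cite{Sub}. They also follow from the proof just given. Assume from now on that $\nu$ is not pure. Let $\beta>\beta_c$ and $\psi=\beta\phi_{\mu_\beta}$.

\emph{The free energy.} By Lemma \ref{lem:gap}, $\mu_\beta$ is supported on $\{0\}\cup(q_c,1)$. Since $\Delta(0)=\Delta(q_c)$ and $\Delta'(q_c)=0$,
\[
\int\big(\Delta(1)-\Delta(q)\big)d\mu_\beta(q)=\int_{q_c}^1\Delta'(s)\mu_\beta([0,s])\,ds=\int_{q_c}^1\Delta''(s)\phi_{\mu_\beta}(s)\,ds.
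\]
Therefore
\begin{equation}\label{eq:excess}
F(\beta)=\cP_{\beta,\nu}(\mu_\beta)=\cP_{\beta,\xi}(\mu_\beta)+\frac\beta2\int_{q_c}^1\Delta''(s)\psi(s)\,ds.
\end{equation}
By Lemmas \ref{lem:Delta} and \ref{lem:pure}, $F(\beta)>\bar F(\beta)$.

\emph{The overlap.} Let $q=q_\beta$, which exceeds $q_c$ by Theorem \ref{thm:mono}. Since $f_\beta(q)=f_\beta'(q)=0$,
\begin{equation}\label{eq:moments}
\int_0^q\psi^{-2}ds=\nu'(q),\qquad\int_0^q(q-s)\psi^{-2}ds=\nu(q).
\end{equation}
Put $L=(\xi'(q)/\nu'(q))^{1/2}\ell_q$. By Lemma \ref{lem:Delta}, $L<\ell_q$. By \eqref{eq:eq},
\[
\int_0^qL^{-2}ds=\nu'(q),\qquad\int_0^q(q-s)L^{-2}ds=\frac{q\nu'(q)}p.
\]

Suppose that $\psi(q)>L(q)$. As $\psi-L$ is concave, there is $s_0\in[0,q)$ such that it is negative on $[0,s_0)$ and non-negative on $[s_0,q]$. Then
\[
\nu(q)-\frac{q\nu'(q)}p=\int_0^q(s_0-s)\big(\psi^{-2}-L^{-2}\big)ds>0.
\]
This is impossible, because $t\nu'(t)/\nu(t)$ is non-decreasing and tends to $p$ as $t\downarrow q_c$. Hence $\beta(1-q)=\psi(q)\leq L(q)<\ell_q(q)$, that is,
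\[
\beta q^{p/2-1}(1-q)<\beta_cq_c^{p/2-1}(1-q_c).
\]
Comparing with \eqref{eq:qbar}, we conclude that $q_\beta>\bar q_\beta$.

\emph{The ground state energy.} As $\beta\to\infty$, $1-\bar q_\beta$ is of order $1/\beta$. So $\bar F(\beta)/\beta\to\bar E$ and $q_\beta\to1$. Since $\psi$ is non-increasing, \eqref{eq:moments} gives $(q_\beta-s)\psi(s)^{-2}\leq\nu'(1)$ for $s<q_\beta$. Dividing \eqref{eq:excess} by $\beta$ and using Fatou's lemma, we obtain
\[
\Es\geq\bar E+\frac12\int_{q_c}^1\Delta''(s)\sqrt{\frac{1-s}{\nu'(1)}}\,ds>\bar E.
\]
This completes the proof.\qed

\begin{rem}
When $p$ is not an integer, the same argument identifies the smallest free energy compatible with $(\beta_c,q_c)$. Let $\nu_*$ be the mixture with the two degrees $\lfloor p\rfloor$ and $\lceil p\rceil$ which has the same value and derivative as $\nu$ at $q_c$. Among laws on the integers with mean $p$, the law on these two points minimizes the expectation of every convex function. So $\nu\geq\nu_*$ on $[0,1]$ and $\nu''\geq\nu_*''$ on $[q_c,1]$. By the first inequality and \eqref{eq:bc}, $\nu_*$ has the critical parameters $(\beta_c,q_c)$. By the second and \eqref{eq:excess}, with $\nu_*$ in place of $\xi$, its free energy is at most that of $\nu$ for all $\beta>\beta_c$.
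\end{rem}

\section*{Appendix: proof of Lemma \ref{lem:multi}}

We use two known results. Let $\Es(q)$ be the ground state energy of the mixture $t\mapsto\nu(qt)$, and let $F(\beta,q)$ be the free energy of the mixture
\[
\nu_q(t)=\nu(q+(1-q)t)-\nu(q)-(1-q)\nu'(q)t.
\]
The TAP representation \cite[Theorem 4]{SubLand}, recalled in \cite[Section 1.1]{Sub}, states that $q$ is multi-samplable if and only if
\[
F(\beta)=\beta\Es(q)+\tfrac12\log(1-q)+F(\beta,q).
\]

By Chen and Sen \cite[Theorems 1 and 2]{ChenSen}, the ground state energy of a mixture $\xi$ is the minimum of $\frac12\int_0^1(\xi''\chi+1/\chi)\,dt$ over functions $\chi(t)=\chi(0)-\int_0^t\rho([0,u])\,du$ with $\chi(1)>0$, where $\rho$ is a non-negative measure on $[0,1)$. Such a $\chi$ is a minimizer if and only if
\[
g(t)=\int_t^1\Big(\xi'(u)-\int_0^u\chi(v)^{-2}dv\Big)du
\]
is non-negative, vanishes $\rho$-almost everywhere, and satisfies $g'(1)=0$.

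The lemma is trivial for $q=0$, so let $q>0$ and write $\phi=\phi_{\mu_\beta}$. Splitting the integral \eqref{eq:CS2} at $q$ gives $F(\beta)=\beta X+\frac12\log(1-q)+Z$, where
\[
X=\frac1{2\beta}\int_0^q\Big(\beta^2\nu''\phi+\frac1\phi\Big)ds,\qquad
Z=\frac12\int_q^1\Big(\beta^2\nu''\phi+\frac1\phi-\frac1{1-s}\Big)ds.
\]

The number $X$ is the value of the Chen--Sen functional for $\xi(t)=\nu(qt)$ at $\chi(t)=\beta\phi(qt)/q$. For this choice, $g(t)=\beta^{-2}(f_\beta(qt)-f_\beta(q))$. If $f_\beta(q)=0$, the three optimality conditions hold by Proposition \ref{prop:crit}, and $X=\Es(q)$. If $f_\beta(q)>0$, then $g(0)<0$ and $X>\Es(q)$.

The number $Z$ equals $\cP_{\beta,\nu_q}(\tilde\mu)$, where $\tilde\mu$ is the image of $\mu_\beta$ under $s\mapsto(s-q)_+/(1-q)$. So $Z\geq F(\beta,q)$. If $f_\beta(q)=0$, the function \eqref{eq:f} for $\tilde\mu$ and $\nu_q$ is $t\mapsto f_\beta(q+(1-q)t)$, and Proposition \ref{prop:crit} gives $Z=F(\beta,q)$.

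Hence the TAP equality holds if and only if $f_\beta(q)=0$.\qed

\end{document}
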